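# Quartic Formulation of Quadratic Optimization Problems over Arbitrary Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and Palagi proved that the second-order points of a standard quadratic optimization problem (StQP) correspond to those of a quartic form on the unit sphere. We extend this theorem from the simplex to all polytopes. For any quadratic problem over a polytope described by $n$ linear inequalities, degenerate or not, we construct a quartic form in at most $2n+1$ variables. Up to signs, its second-order points on the sphere are in one-to-one correspondence with the KKT pairs (point and multiplier) that satisfy the weak second-order necessary condition. Objective values, local minimizers and global minimizers are preserved. The key step is an exact reformulation as an StQP without spurious KKT points. For rational data it is computable in polynomial time, although its coefficients may be exponentially large. The construction also applies to $C^3$ objectives. It is then no longer quartic, and the exact second-order correspondence is proved under a spectral gap condition, which is automatic for quadratics.

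**Key words:** degeneracy, exact penalization, Hadamard parametrization, second-order optimality conditions, standard quadratic optimization

## 1. Introduction and Preliminaries

### 1.1. OPTIMIZATION PROBLEMS OVER POLYTOPES

An StQP of order $N$ asks for the minimum of a quadratic form over the simplex $\Delta_N=\{z\in\mathbb R^N: z\ge0,\ e^\top z=1\}$, where $e$ is the all-ones vector. The entrywise substitution $z=x\circ x$ turns it into the minimization of a quartic form over the unit sphere. The main result of Bomze and Palagi [3, Theorem 7] is that the two problems have the same second-order points. We show that a formulation of this kind, and of linear size, exists for every polytope.

Take a polytope of positive dimension, and treat as equations those inequalities which are tight on all of it. As coordinates we use the slacks of the remaining $n\ge2$ inequalities, scaled to equal one at some relative interior point. The problem becomes

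$$\min\{\varphi(y):y\in P\},\qquad P=\{y\in e+L:\ y\ge0\},\tag{1}$$

where $L\subset\mathbb R^n$ is a subspace. Boundedness of $P$ means $L\cap\mathbb R^n_+=\{0\}$. Let $\Pi$ be the orthogonal projector onto $L$, and $\Pi^\perp=I-\Pi$.

We assume that $\varphi$ is of class $C^3$ on $e+L$ and extend it to $\mathbb R^n$ so that it is constant along $L^\perp$. Then $\nabla\varphi(y)\in L$ and $\nabla^2\varphi=\Pi\,\nabla^2\varphi\,\Pi$. We also assume

$$\|\nabla\varphi(e)\|\le1,\qquad \|\nabla^2\varphi(y)\|\le1\quad\text{for all }y.\tag{2}$$

Norms are Euclidean or spectral. A quadratic $\varphi$ satisfies (2) after multiplication by a positive constant. A general $\varphi$ is first multiplied by a cutoff function equal to one near $P$.

We call $(y,s)$ a *KKT pair*, and $y$ a *KKT point*, of (1) if

$$y\in P,\qquad s\ge0,\qquad \Pi s=\nabla\varphi(y),\qquad s^\top y=0.\tag{3}$$

The tangent space of the smallest face containing $y$ is

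$$\mathcal Z(y)=\{u\in L: u_i=0\text{ whenever }y_i=0\}.$$

Let $A_y$ be the symmetric operator on $\mathcal Z(y)$ that represents the form $u^\top\nabla^2\varphi(y)u$. The number of its negative eigenvalues is the *index* of $y$. A KKT point of index zero is a *second-order point*; this is the weak second-order necessary condition of [3].

The same terms apply to problems over a simplex. On the sphere, the index of a stationary point is that of the Hessian of the Lagrangian on the tangent space, and second-order points are again those of index zero.

Finally, put

$$\gamma=\inf\{|\lambda|:\ \lambda<0\text{ is an eigenvalue of }A_y\text{ for some KKT point }y\},\tag{4}$$

with $\inf\emptyset=+\infty$. If $\varphi$ is quadratic, only finitely many operators $A_y$ occur, so $\gamma>0$. The same holds whenever there are finitely many KKT points.

### 1.2. EARLIER WORK AND MAIN RESULT

The theorem of [3] was extended to smooth objectives on the simplex by Li, McKenzie and Yin [11], and to products of simplices by Kumar et al. [9]. Levin, Kileel and Boumal [10] developed a general theory of smooth parametrizations. Ding and Wright [5] treat squared slacks in nonlinear programs, and Ouyang [12] treats polyhedral composite problems.

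The closest result is due to Tang and Toh [15]. They prove the second-order correspondence between any polyhedron $\{y\ge0:By=b\}$ and the variety $\{x:B(x\circ x)=b\}$. That variety keeps all the equations and can be singular at degenerate points, where second-order tangent sets and multiplier recovery are needed. One can instead pass to an StQP by writing $y$ as a convex combination of vertices, but its order may then be exponential in $n$.

Our formulation always lives on a sphere and needs no regularity of $P$. For quadratic $\varphi$ we construct a symmetric matrix $M$ of order $2n+1$ with these properties.

- The KKT points of the StQP with matrix $M$ are exactly the KKT pairs of (1), rescaled and with one slack coordinate added.
- This bijection preserves values, indices, and local and global minimality.
- Up to signs, the second-order points of $\frac12(x\circ x)^\top M(x\circ x)$ on the sphere are exactly the KKT pairs $(y,s)$ in which $y$ is a second-order point of (1).

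Theorem 7 gives the full statement, which covers all $C^3$ objectives with $\gamma>0$.

The construction uses the multipliers as additional variables, an idea with a long history. Adding the squared dual residual to an augmented Lagrangian is due to Di Pillo and Grippo [6], whose exactness theory assumes linearly independent constraint gradients. For convex problems, Friedlander, Martínez and Santos [7] minimize a KKT residual under sign constraints, and Spellucci [14] proposed an exact quadratic augmented Lagrangian with bound constraints. Our function belongs to this family. Error bounds of Hoffman's type [8] are used in the analysis of nonconvex augmented Lagrangian methods by Zhang and Luo [16].

To our knowledge, what is new here is global exactness on a single simplex, including indices and local minimality, with neither convexity nor linear independence.

## 2. Quartic Formulation over a Polytope

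### 2.1. FEASIBLE APPROXIMATION

We use one result on linear programming, due to Cook, Gerards, Schrijver and Tardos [4]; see also [13, Theorem 10.5].

**LEMMA 1.** *Let $E$ be a matrix with $n$ columns, and let $\kappa$ bound the moduli of the entries of the inverses of its nonsingular submatrices. Suppose that $\min\{c^\top v:Ev\le b\}$ and $\min\{c^\top v:Ev\le b'\}$ both have optimal solutions. Then for every optimal solution $v$ of the first there is an optimal solution $v'$ of the second with $\|v-v'\|_\infty\le n\kappa\|b-b'\|_\infty$.*

Let $C$ be a matrix with kernel $\widehat L=L+\mathbb Re$, and let $y\ge0$. Apply Lemma 1 with $c=0$ to the systems $\{Cv=Cy,\ 0\le v\le y\}$ and $\{Cv=0,\ 0\le v\le y\}$, which are solved by $y$ and $0$, respectively. We obtain

$$v\in\widehat L,\qquad 0\le v\le y,\qquad \|y-v\|\le H\operatorname{dist}(y,\widehat L),\tag{5}$$

for any fixed $H\ge\max\{1,n^{3/2}\kappa\|C\|\}$. This constant does not depend on $y$.

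Fix also $D\ge\max_{y\in P}e^\top y$, so that $D\ge n\ge2$. For $y\in P$ and $t=e^\top y$ we have $\|y\|\le D$ and $\|y-e\|^2\le t^2-2t+n\le D^2$. Put

$$K=3HD,\qquad r(y)=\Pi^\perp(y-e).$$

The next lemma takes the place of a constraint qualification. Its essential feature is the componentwise bound.

**LEMMA 2.** *If $y\ge0$ and $\|r(y)\|\le1/(6H)$, there is $y^*\in P$ such that*

$$y^*\le\tfrac32\,y,\qquad \|y-y^*\|\le K\|r(y)\|,\qquad \Pi^\perp(y-y^*)=r(y).$$

*Proof.* Write $r=r(y)$. Since $y-r\in\widehat L$, the vector $v$ in (5) satisfies $\|y-v\|\le H\|r\|$. Write $v=te+\ell$ with $\ell\in L$. Then

$$(t-1)\Pi^\perp e=r-\Pi^\perp(y-v).$$

Every vector at distance less than one from $e$ is positive, so $\|\Pi^\perp e\|=\operatorname{dist}(e,L)\ge1$. Hence $|t-1|\le2H\|r\|\le\frac13$.

The point $y^*=v/t$ therefore lies in $P$ and satisfies $y^*\le\frac32y$. Moreover,

$$\|y-y^*\|\le\|y-v\|+|t-1|\,\|y^*\|\le(H+2HD)\|r\|\le K\|r\|.$$

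The last identity of the lemma holds because $y^*-e\in L$. □

### 2.2. A PRIMAL-DUAL PROBLEM OVER A SIMPLEX

Throughout, the parameters satisfy

$$0<\eta\le\tfrac12,\qquad R\ge5D^2/\eta,\qquad \rho\ge500H^2R^2.\tag{6}$$

In particular,

$$\rho\eta>18K^2\qquad\text{and}\qquad \rho\ge K^2(1+1/\eta).\tag{7}$$

With $r=r(y)\in L^\perp$ and $q=\nabla\varphi(y)-\Pi s\in L$, define

$$F(y,s)=\varphi(y)+s^\top(y+r)+\frac\rho2\|r\|^2+\frac\eta2\|q\|^2,$$

and consider

$$\min\{F(y,s):(y,s)\in\Sigma\},\qquad \Sigma=\{(y,s)\ge0:\ e^\top y+e^\top s\le R\}.\tag{8}$$

The function $F$ is of class $C^2$. With $A=\nabla^2\varphi(y)$, its gradients are

$$\nabla_yF=(I+\eta A)q+\rho r+2s,\qquad \nabla_sF=r-\eta q+y.\tag{9}$$

Let $N=2n+1$. We identify $\Sigma$ with $\Delta_N$ by

$$z=R^{-1}(y,\ s,\ R-e^\top y-e^\top s)$$

and write $G(z)=F(y,s)$. The formulation on the sphere is

$$\min\{f(x)=G(x\circ x):\ x\in\mathbb R^N,\ \|x\|=1\}.\tag{10}$$

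If $\varphi$ is quadratic, so is $G$. Multiplying its linear part by $e^\top z$ and its constant part by $(e^\top z)^2$ gives $G(z)=\frac12z^\top Mz$ on $\Delta_N$, with $M$ symmetric. Then (8) is an StQP, and $f$ is the quartic form $\frac12(x\circ x)^\top M(x\circ x)$.

### 2.3. FROM THE SIMPLEX TO THE SPHERE

The following step is essentially that of [3, 11]. We include the argument because it also gives the index.

**LEMMA 3.** *Let $\|x\|=1$ and $z=x\circ x$. Then $x$ is a second-order point (local minimizer, global minimizer) of (10) if and only if $z$ is one for $G$ on $\Delta_N$. If $z$ is a KKT point, then $x$ is stationary and has the same index as $z$.*

*Proof.* Put $m=\nabla G(z)-(z^\top\nabla G(z))e$. The point $x$ is stationary if and only if $x\circ m=0$, and $z$ is a KKT point if and only if in addition $m\ge0$. At a stationary point, the Hessian form of the Lagrangian on $x^\perp$ is

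$$h\mapsto4(x\circ h)^\top\nabla^2G(z)(x\circ h)+2\sum_{i:\,x_i=0}m_ih_i^2 .$$

The two terms involve disjoint coordinates of $h$. As $h$ ranges over the vectors of $x^\perp$ that vanish where $x$ does, $x\circ h$ ranges bijectively over the tangent space of the smallest face containing $z$. So the index of $x$ is the index of $\nabla^2G(z)$ on that space plus the number of negative $m_i$. This proves the claims on second-order points and indices.

The claims on minimizers hold because $f$ is invariant under sign changes, and squaring maps the nonnegative part of the sphere homeomorphically onto $\Delta_N$. □

## 3. The Polytope versus the Sphere: Relationship among Solutions

### 3.1. TRANSFORMING OPTIMALITY CONDITIONS

We first show that passing from (1) to (8) creates no spurious KKT points.

**THEOREM 4.** *The KKT points of (8) are exactly the KKT pairs of (1). At each of them, $e^\top y+e^\top s<R$ and $F(y,s)=\varphi(y)$.*

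*Proof.* A point $(y,s)\in\Sigma$ is a KKT point of (8) if and only if there is $\tau\ge0$, with $\tau=0$ unless $e^\top y+e^\top s=R$, such that

$$\alpha=\nabla_yF+\tau e\ge0,\qquad \beta=\nabla_sF+\tau e\ge0,\qquad \alpha^\top y=\beta^\top s=0.$$

Let $(y,s)$ be a KKT pair of (1). From $0=s^\top y=e^\top s+\nabla\varphi(y)^\top(y-e)$ and (2) we get $e^\top s\le(1+D)D$. Hence $e^\top y+e^\top s\le3D^2<R$. Since $r=q=0$, we have $F=\varphi$, $\nabla_yF=2s$ and $\nabla_sF=y$. So the conditions above hold with $\tau=0$.

Conversely, let $(y,s)$ be a KKT point of (8). Put $g=(I+\eta A)q$. By (2) and (6),

$$g\in L,\qquad \|g\|\le\tfrac32\|q\|,\qquad g^\top q\ge\tfrac12\|q\|^2.$$

*Step 1: the residual $r$ is small.* We have $\|y\|+\|s\|\le R$ and $1+n\le R$. Therefore

$$\|r\|\le\|y-e\|\le2R,\qquad \|q\|\le2R,\qquad \|g+2s\|\le5R.$$

The inequality $\alpha^\top(y-e)=-\alpha^\top e\le0$ and (9) now give

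$$\rho\|r\|^2\le10R^2+\tau(n-e^\top y).$$

If the last term is positive, then $e^\top y+e^\top s=R$ and $e^\top y<n$, so $s_i>0$ for some $i$. Then $\beta_i=0$, which gives $\tau=\eta q_i-r_i-y_i\le3R$.

In all cases $\rho\|r\|^2\le13R^2$. By (6), $\|r\|\le1/(6H)$. Let $y^*$ be given by Lemma 2, and put $d=y-y^*$.

*Step 2: $\tau=0$.* Since $\|d\|\le D/2$, we have $\|y-e\|\le3D/2$ and $e^\top y\le D+\sqrt n\,D/2\le D^2$. Also $\|\nabla\varphi(y)\|\le1+3D/2\le2D$. Hence the vector $p=\Pi(y-e)-\eta\nabla\varphi(y)$ lies in $L$ and has norm at most $5D/2$.

Substituting $y=e+\Pi(y-e)+r$ in (9) gives

$$\beta=(1+\tau)e+2r+p+\eta\Pi s.$$

As $e+2r\ge\frac23e$, it follows that

$$0=\beta^\top s\ge\tfrac23e^\top s+p^\top\Pi s+\eta\|\Pi s\|^2\ge\tfrac23e^\top s-\frac{\|p\|^2}{4\eta}.$$

Thus $e^\top s<3D^2/\eta$ and $e^\top y+e^\top s<R$. Consequently $\tau=0$.

*Step 3: the residuals vanish.* By (9), $\alpha-2s=g+\rho r$ and $\beta-y=r-\eta q$. Take the inner product of these identities, using complementarity and $g,q\perp r$:

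$$\alpha^\top\beta+2s^\top y=\rho\|r\|^2-\eta g^\top q.$$

Since $\alpha^\top\beta\ge0$,

$$2s^\top y+\frac\eta2\|q\|^2\le\rho\|r\|^2.\tag{11}$$

On the other hand, $\alpha^\top d=-\alpha^\top y^*\le0$. Lemma 2 gives $r^\top d=\|r\|^2$ and $d\ge-y/2$. Therefore

$$\rho\|r\|^2\le-g^\top d-2s^\top d\le\tfrac32K\|q\|\,\|r\|+s^\top y.$$

Bounding $\|q\|$ and $s^\top y$ by (11), we obtain

$$\frac\rho2\|r\|^2\le\tfrac32K\sqrt{2\rho/\eta}\;\|r\|^2.$$

If $r\ne0$, this says $\rho\eta\le18K^2$, contrary to (7). So $r=0$, and (11) gives $q=0$ and $s^\top y=0$. These are the conditions (3). □

Next we compare minimizers. The result holds for every choice of the multiplier.

**THEOREM 5.** *A point $(\bar y,\bar s)$ is a local (global) minimizer of (8) if and only if it is a KKT pair of (1) and $\bar y$ is a local (global) minimizer of (1).*

*Proof.* Both problems attain their minima, and all local minimizers are KKT points. The global statement thus follows from Theorem 4. For the local statement we may assume that $(\bar y,\bar s)$ is a KKT pair.

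Suppose that $\bar y$ is a local minimizer of (1). Let $(y,s)\in\Sigma$ be close to $(\bar y,\bar s)$. Then $r$ is small, and the point $y^*$ of Lemma 2 is close to $\bar y$. With $d=y-y^*$, (2) yields

$$\varphi(y)\ge\varphi(y^*)+\nabla\varphi(y)^\top d-\tfrac12\|d\|^2 .$$

Moreover, $\nabla\varphi(y)^\top d=q^\top d+s^\top d-s^\top r$. Hence

$$F(y,s)\ge\varphi(y^*)+s^\top(y+d)+q^\top d+\frac\eta2\|q\|^2-\frac12\|d\|^2+\frac\rho2\|r\|^2 .$$

Here $y+d\ge0$ and $q^\top d+\frac\eta2\|q\|^2\ge-\|d\|^2/(2\eta)$. By Lemma 2 and (7),

$$F(y,s)\ge\varphi(y^*)\ge\varphi(\bar y)=F(\bar y,\bar s).$$

Conversely, suppose that $(\bar y,\bar s)$ is a local minimizer of (8), and let $y^k\to\bar y$ in $P$. Let $\hat y^k$ minimize the strongly convex function $\varphi+\|\cdot-y^k\|^2/(2\eta)$ over $P$. Every accumulation point of $(\hat y^k)$ minimizes $\varphi+\|\cdot-\bar y\|^2/(2\eta)$ over $P$. That problem is strongly convex and has $\bar y$ as a KKT point, so $\hat y^k\to\bar y$. Hence

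$$g^k=\nabla\varphi(\hat y^k)+(\hat y^k-y^k)/\eta\in L$$

converges to $\nabla\varphi(\bar y)$.

Consider the linear program $\min\{e^\top s:s\ge0,\ \Pi s=g^k\}$. Each feasible $s$ satisfies

$$0\le s^\top\hat y^k=e^\top s+(g^k)^\top(\hat y^k-e).$$

Equality is attained, by the KKT conditions for $\hat y^k$. So the optimal solutions are exactly the feasible $s$ with $s^\top\hat y^k=0$. For the same reason, $\bar s$ is optimal for the right-hand side $\nabla\varphi(\bar y)$. Lemma 1 therefore provides optimal solutions $s^k\to\bar s$.

Since $e^\top\bar y+e^\top\bar s<R$, the point $(\hat y^k,s^k)$ lies in $\Sigma$ for large $k$. At this point $r=0$ and $q=(y^k-\hat y^k)/\eta$. Thus, for large $k$,

$$\varphi(\bar y)=F(\bar y,\bar s)\le F(\hat y^k,s^k)=\varphi(\hat y^k)+\frac{\|\hat y^k-y^k\|^2}{2\eta}\le\varphi(y^k).$$

So $\bar y$ is a local minimizer of (1). □

It remains to compare curvature.

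**THEOREM 6.** *Let $(y,s)$ be a KKT pair, and let $\nu$ be its index in (8). Then $\nu$ is at most the index of $y$ in (1), and at least the number of eigenvalues of $A_y$ below $-\eta$. The two indices are equal if $\eta<\gamma$, and also if $y+s>0$.*

*Proof.* By Theorem 4, the tangent space of the smallest face of $\Sigma$ containing $(y,s)$ is

$$\mathcal W=\{(u,w):\ u_i=0\text{ if }y_i=0,\quad w_i=0\text{ if }s_i=0\}.$$

Complementarity gives $u^\top w=0$ on $\mathcal W$. Since $q=0$, the Hessian form of $F$ on $\mathcal W$ is

$$Q(u,w)=u^\top Au+2w^\top\Pi^\perp u+\rho\|\Pi^\perp u\|^2+\eta\|Au-\Pi w\|^2,\tag{12}$$

where $A=\nabla^2\varphi(y)$.

*Upper bound.* Let $(u,w)\in\mathcal W$, let $u_0$ be the orthogonal projection of $u$ onto $\mathcal Z(y)$, and put $d=u-u_0$. Apply Lemma 2 to $y+tu$ for small $t>0$. By the componentwise bound, the resulting point $y^*$ vanishes wherever $y$ does, so $y^*-y\in\mathcal Z(y)$. Therefore

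$$t\|d\|\le\|y+tu-y^*\|\le Kt\|\Pi^\perp u\|.$$

The vector $d$ also vanishes wherever $y$ does, so $w^\top d=0$. With $p=Au-\Pi w$ we get

$$w^\top\Pi^\perp u=w^\top\Pi^\perp d=-(\Pi w)^\top d=(p-Au)^\top d.$$

Inserting this in (12) and using (7),

$$\begin{aligned}Q(u,w)&=u_0^\top Au_0-d^\top Ad+2p^\top d+\eta\|p\|^2+\rho\|\Pi^\perp u\|^2\\&\ge u_0^\top Au_0+\big(\rho-K^2(1+1/\eta)\big)\|\Pi^\perp u\|^2\ \ge\ u_0^\top Au_0 .\end{aligned}$$

On any subspace where $Q$ is negative definite, the linear map $(u,w)\mapsto u_0$ is thus injective, and $A_y$ is negative definite on its image. Hence $\nu$ is at most the index of $y$.

*Lower bound.* For $u\in\mathcal Z(y)$ we have

$$Q(u,0)=u^\top Au+\eta\|Au\|^2\le u^\top A_yu+\eta\|u\|^2 .$$

The right-hand side is negative definite on the span of the eigenvectors of $A_y$ with eigenvalues below $-\eta$. If $\eta<\gamma$, these include all negative eigenvalues.

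Finally, let $y+s>0$. The space $\mathcal Z(y)^\perp$ is the sum of $L^\perp$ and the space of vectors supported on $\{i:y_i=0\}$. For $u\in\mathcal Z(y)$ we have $Au-A_yu\in L\cap\mathcal Z(y)^\perp$. So we can choose $w$, linear in $u$ and supported on $\{i:y_i=0\}$, with $\Pi w=Au-A_yu$. Then $(u,w)\in\mathcal W$ and

$$Q(u,w)=u^\top(A_y+\eta A_y^2)u.$$

Since $\lambda+\eta\lambda^2<0$ for $-1\le\lambda<0$, the indices agree. □

We can now state the main result.

**THEOREM 7.** *Let $P$ be any polytope in the form (1). Let $\varphi$ satisfy (2), and choose the parameters by (6) with $\eta<\gamma$; this is always possible if $\varphi$ is quadratic. For a unit vector $x\in\mathbb R^{2n+1}$ put*

$$y=R(x_1^2,\dots,x_n^2),\qquad s=R(x_{n+1}^2,\dots,x_{2n}^2).$$

*Then the following statements are equivalent:*

*(a) $x$ is a second-order point of (10);*

*(b) $(y,s)$ is a second-order point of (8);*

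*(c) $(y,s)$ is a KKT pair of (1), and $y$ is a second-order point of (1).*

*Every KKT pair of (1) arises from exactly one $x\ge0$. This $x$ is stationary for (10), has the same index as $y$, and satisfies $f(x)=\varphi(y)$. Moreover, a unit vector $x$ is a local (global) minimizer of (10) if and only if $(y,s)$ is a KKT pair and $y$ is a local (global) minimizer of (1).*

*If $\varphi$ is quadratic, then (8) is an StQP of order $2n+1$ and $f$ is a quartic form.*

*Proof.* Lemma 3 gives the equivalence of (a) and (b). Theorems 4 and 6 give the equivalence of (b) and (c). Every KKT pair lies in $\Sigma$ by Theorem 4, and $\Sigma$ is in bijection with the nonnegative part of the sphere. The statements on values, indices and minimizers follow from Lemma 3 and Theorems 4–6. The last statement was shown in Section 2.2. □

If $P$ is nondegenerate, multipliers are unique, and the correspondence is with the points $y$ themselves.

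Without the hypothesis $\eta<\gamma$, the statements on minimizers remain true, and (c) still implies (a). In that case (a) implies that $(y,s)$ is a KKT pair with $A_y\succeq-\eta I$.

### 3.2. COUNTEREXAMPLES

At a degenerate point, the correspondence in Theorem 7 is with pairs rather than points.

**EXAMPLE 1.** Let $P\subset\mathbb R^5_+$ be the square pyramid given by $y_1+y_2=y_3+y_4$ and $y_1+y_2+y_5=3$. Let $\varphi=\frac12(y_1+y_2+y_3+y_4)$ on $P$. The only KKT point is the apex $(0,0,0,0,3)$. Its multipliers form the segment

$$s=\tfrac12(1+t,\,1+t,\,1-t,\,1-t,\,0),\qquad |t|\le1.$$

By Theorem 7, the second-order points of (10) with $x\ge0$ form an arc of global minimizers. By contrast, direct squaring imposes $x_1^2+x_2^2=x_3^2+x_4^2$, and the resulting feasible set is singular exactly at the solution.

The bound $R$ is inactive at all KKT points, but it cannot be removed.

**EXAMPLE 2.** Let $L=e^\perp$ and $\varphi=0$. At $y=0$ and $s=te$ we have $r=-e$ and $q=0$, so $F=n(\rho/2-t)$. Thus $F$ is unbounded below on the orthant, whatever $\rho$ is.

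Finally, the hypothesis $\eta<\gamma$ cannot be dropped.

**EXAMPLE 3.** Let $n=3$ and $L=e^\perp$. Put

$$\bar y=(\tfrac32,\tfrac32,0),\qquad a=(1,-1,0)/\sqrt2,\qquad b=(1,1,-2)/\sqrt6 .$$

Given parameters satisfying (6), let

$$\varphi(y)=\tfrac12(y-\bar y)^\top A(y-\bar y),\qquad A=\tfrac12(ab^\top+ba^\top)-\tfrac\eta8aa^\top .$$

Then (2) holds and $(\bar y,0)$ is a KKT pair. Since $\mathcal Z(\bar y)=\mathbb Ra$, the point $\bar y$ has index one.

Here $\mathcal W=\{(u,0):u_3=0\}$. With $\xi=a^\top u$ and $\zeta=b^\top u$, we have $\|\Pi^\perp u\|^2=2\zeta^2$ on $\mathcal W$. So (12) gives

$$Q(u,0)\ge\xi\zeta-\frac\eta8\xi^2+2\rho\zeta^2+\frac\eta4\xi^2\ge\frac18\Big(\eta-\frac1\rho\Big)\xi^2\ge0.$$

Hence $(\bar y,0)$ has index zero in (8).

## 4. Finding a Local Solution

In this section $\varphi$ is quadratic, and the parameters are those of Theorem 7.

### 4.1. AN UNCONSTRAINED QUARTIC

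The norm constraint can be removed by homogeneity. This device is known for StQPs (see [1, 2]), and Theorem 7 makes it available for all polytopes. Choose $\theta>\frac12\max_{i,j}|M_{ij}|$. Then $h(x)=f(x)+\theta\|x\|^4$ is positive for $x\ne0$. Put

$$U(x)=h(x)-\|x\|^2,\qquad x\in\mathbb R^{2n+1}.$$

**COROLLARY 8.** *The quartic polynomial $U$ is coercive. Its stationary points with positive semidefinite Hessian are exactly the points $\xi/\sqrt{2h(\xi)}$, where $\xi$ is a unit vector satisfying the equivalent conditions of Theorem 7. Local and global minimizers of $U$ correspond in the same way to those of (10).*

*Proof.* Coercivity follows from the positivity of $h$. At the origin, $U=0$ and the Hessian is $-2I$. Elsewhere use the smooth coordinates $\xi=x/\|x\|$ and $a=\|x\|^2-1/(2h(\xi))$. In these coordinates,

$$U=h(\xi)a^2-\frac1{4h(\xi)}.$$

Stationarity forces $a=0$. There the Hessian is block diagonal, with positive entry $2h(\xi)$ in the variable $a$. The term $-1/(4h(\xi))$ is a function of $f(\xi)$ with positive derivative, so it has the same second-order points and minimizers on the sphere as $f$. The claims follow. □

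### 4.2. ALGORITHMIC ASPECTS

All parameters can be fixed in advance, without enumerating vertices or faces.

**PROPOSITION 9.** *Given a rational quadratic objective and a rational inequality description of a polytope of positive dimension, a rational matrix $M$ for Theorem 7 can be computed in polynomial time.*

*Proof.* Linear programming finds the implicit equations, a rational relative interior point, and $D$. Gaussian elimination gives $\Pi$ and $C$. Dividing the objective by a rational bound on the two norms in (2) normalizes it. By Cramer's rule and Hadamard's inequality, $\kappa$, and hence $H$, can be chosen of polynomial encoding length.

Let $\Pi_J$ be the orthogonal projector onto $\{u\in L:u_i=0\text{ for }i\in J\}$. Its encoding length is polynomially bounded, uniformly in $J$. So is that of the characteristic polynomial of $\Pi_J\nabla^2\varphi\,\Pi_J$. Every negative eigenvalue in (4) is a root of one of these polynomials. Cauchy's bound for nonzero roots gives $\gamma>2^{-\pi(\sigma)}$, where $\sigma$ is the input length and $\pi$ is a fixed polynomial with positive integer values.

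Take $\eta=2^{-\pi(\sigma)}$, and take $R$ and $\rho$ with equality in (6). □

The order $2n+1$ is optimal up to a factor of about two. Indeed, for $L=e^\perp$ and $\varphi=-\frac12\|y-e\|^2$, the KKT points of (1) are the $2^n-1$ barycentres of faces. The KKT points of an StQP with a given support form a convex set. So an StQP whose KKT set maps continuously onto these barycentres has order at least $n$.

Any method that converges to second-order points of a smooth function on the sphere, or on $\mathbb R^N$, can be applied to (10) or to $U$. Its limit yields a second-order point of (1) together with a multiplier, however degenerate $P$ is. The constants in (6) are not optimized and may be exponentially large, so we make no claim about conditioning or practical efficiency.
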